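\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Short Proof of the Critical Scaling\\
of Inverse Temperature in Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayase and Karakida showed that the upper-tail accumulation scale
$\Lambda_n$ of an attention row sets its critical inverse temperature.
Far below $\Lambda_n$ the difference between the two largest softmax
weights vanishes, and far above it the entropy vanishes. Their proof
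estimates the partition function through an extremal gap and a
differentiated Laplace transform. We prove the same theorem by comparing
the sorted weights with a power law. One direction then follows from
Bernoulli's inequality, and the other from $\log x\le x-1$. The argument
needs no partition-function estimate, extremal gap, integral or
derivative. It also shows that the entropy decays exponentially in
$\beta/\Lambda_n$, uniformly in the context length.
\end{abstract}

\section{Introduction}

A self-attention head \citep{vaswani2017} turns a row of $n$ scores into
weights by a softmax. In a long context, many small weights can together
overwhelm the few large ones, and a common remedy is to multiply the
scores by an inverse temperature $\beta_n$ that grows with $n$
\citep{peng2023,nakanishi2025}. The appropriate growth depends on the
scores: Gaussian models lead to $\sqrt{\log n}$ \citep{giorlandino2025},
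and equicorrelated models to $\log n$ \citep{chen2025}.

\citet[Theorem~4.6]{hayase2026} found the critical scale for an arbitrary
deterministic row with a unique maximum. It is the least rate $\Lambda_n$
such that, for every $t>0$, at most $e^{\Lambda_n t}$ scores lie within
$t$ of the maximum. Their proof is not long, but each half has its own
apparatus. The subcritical half is built on a gap at which this
exponential bound is attained. The supercritical half writes the
partition function as a Laplace transform and estimates both the
transform and its derivative.

This note removes both constructions by working with the weights
$p_1\ge\dots\ge p_n$ themselves. The ratio $s=\beta/\Lambda_n$ is the
largest exponent for which $p_k\le p_1k^{-s}$ holds for all $k$. In these
terms the theorem consists of two facts about probability vectors. A lead
$D=p_1-p_2$ forces power-law decay with exponent $D$, so that $D\le s$.
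Power-law decay with a large exponent forces small entropy. Each fact is
one chain of elementary inequalities.

Our contribution is this proof; the theorem and its definitions are due
to Hayase and Karakida. Section~\ref{sec:prelim} fixes notation and
compares the two arguments. Section~\ref{sec:theory} proves the theorem
under its original hypotheses, together with its rank-collapse corollary.
The appendix contains supplements that the proof does not use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For each $n\ge2$ we are given real scores $z_{n,1},\dots,z_{n,n}$.
Nothing below depends on how the tokens are labelled, so we assume
$z_{n,1}\ge\dots\ge z_{n,n}$. The gaps, and the softmax weights at inverse
temperature $\beta>0$, are
\[
 g_{n,k}:=z_{n,1}-z_{n,k},\qquad
 p_{n,k}(\beta):=\frac{e^{\beta z_{n,k}}}{\sum_{j=1}^n e^{\beta z_{n,j}}}.
\]
When $n$ and $\beta$ are fixed we omit them from the notation. The
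weights are nonincreasing and sum to $1$, so
\begin{equation}\label{eq:basic}
 p_k\le\frac1k,\qquad\text{and by definition}\qquad
 \frac{p_1}{p_k}=e^{\beta g_k}.
\end{equation}
Logarithms are natural. We use two textbook inequalities, valid for
$x>0$ and $0\le a\le1$: Bernoulli's inequality $x^a\le1+a(x-1)$, and
$\log x\le x-1$.

\subsection{Related work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.49\textwidth}
                   >{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
Direction & \citet{hayase2026} & This note\\
\midrule
Subcritical &
Attainment of the supremum defining $\Lambda_n$; contact point and
contact formula; lower bound on $Z_n$; $1-e^{-x}\le x$; maximization of
$xe^{-x/2}$ &
$p_k\le1/k$;\newline Bernoulli's inequality\\
Supercritical &
Laplace representation of $Z_n$ by integration by parts; the identity
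$H_n=\log Z_n-\beta Z_n'/Z_n$; differentiation under the integral;
integral bounds for $Z_n$ and $Z_n'$ &
$p_k\le k^{-s}$;\newline $\log x\le x-1$;\newline
$\sum_{k\ge2}k^{-2}\le1$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Here $H_n$ is the entropy and
$Z_n(\beta)=\sum_k e^{-\beta g_{n,k}}$ is the partition function.}
\label{tab:compare}
\end{table}

\emph{Gap counting.}
The only earlier proof of the theorem that we know is that of
\citet{hayase2026}; Table~\ref{tab:compare} sets it beside ours. One of
our steps occurs elsewhere in their paper. Their Appendix~C.1 draws the
exponential bound in sorted-rank coordinates, and the proof of their
Lemma~D.5 uses the fact that at least $k$ scores lie within the $k$-th
gap to compare $Z_n$ with a harmonic sum. Our supercritical direction
starts from the same observation.

\emph{Ordered scores in particular models.}
Ordered gaps and weights are used by \citet[Appendix~D]{chen2025} for
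Gaussian scores, and by \citet{bruno2026} for random keys on a sphere.
For the output logits of language models,
\citet[Appendix~G]{narashiman2026} pass from gaps of logarithmic growth
to exponential tail counts and Zipf weights. Our power-law reading of
$\Lambda_n$ is a one-sided form of that correspondence.

\emph{Classical inequalities.}
The bound $p_k\le1/k$ is a standard device in information theory
\citep{wyner1972}. The first inequality in \eqref{eq:super} is the
standard comparison of Shannon entropy with the entropy of order $1/2$ of
\citet{tsallis1988}. We have not seen the chain \eqref{eq:sub} elsewhere.

\section{Deterministic theory}\label{sec:theory}

The definitions in this section restate those of \citet{hayase2026}.

\subsection{Collapse observables and critical scales}

\begin{definition}[Observables]
The \emph{top-two weight gap} and the \emph{entropy} of a row are
\[
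 D_n(\beta):=p_{n,1}(\beta)-p_{n,2}(\beta),\qquad
 H_n(\beta):=-\sum_{k=1}^n p_{n,k}(\beta)\log p_{n,k}(\beta).
\]
\end{definition}

\begin{definition}[Critical scales]\label{def:scale}
Call a positive sequence $(X_n)$ a \emph{top-two--entropy (TE) scale} if
all positive sequences $(\beta_n)$ satisfy
\[
 \beta_n/X_n\to0\ \Longrightarrow\ D_n(\beta_n)\to0,\qquad
 \beta_n/X_n\to\infty\ \Longrightarrow\ H_n(\beta_n)\to0.
\]
Call it a \emph{rank--entropy (RE) scale} if, in addition,
$\beta_n/X_n\to0$ implies
$\max_{i,j}|p_{n,i}(\beta_n)-p_{n,j}(\beta_n)|\to0$.
\end{definition}

\subsection{The accumulation scale and the main theorem}

\begin{definition}[Gap counting]
The \emph{gap-counting function} and the \emph{upper-tail accumulation
scale} are
\[
 N_n(t):=\#\{k: g_{n,k}\le t\},\qquad
 \Lambda_n:=\sup_{t>0}\frac{\log N_n(t)}{t}\in(0,\infty].
\]
\end{definition}

As in the original theorem, we assume that $\Lambda_n$ is finite for all
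large $n$. Finiteness says exactly that the maximum is unique, that is,
$g_{n,2}>0$.

\begin{theorem}[Hayase--Karakida, with explicit bounds]\label{thm:main}
Let $\Lambda_n<\infty$, $\beta>0$ and $s:=\beta/\Lambda_n$. Then
\[
 D_n(\beta)\le s,\qquad\text{and, if } s\ge4,\qquad
 H_n(\beta)\le 2^{3-s/2}.
\]
In particular, $(\Lambda_n)$ is a TE scale.
\end{theorem}

\begin{proof}
\textit{Subcritical direction.}
Let $t>0$ and $k:=N(t)$, so that $g_k\le t$. If $k\ge2$, then
$p_1\ge p_k+D$. By \eqref{eq:basic} and Bernoulli's inequality with
exponent $D\in[0,1]$,
\begin{equation}\label{eq:sub}
 e^{\beta t}\ \ge\ \frac{p_1}{p_k}\ \ge\ 1+\frac{D}{p_k}
 \ \ge\ 1+kD\ \ge\ k^{D}.
\end{equation}
Thus $D\log N(t)\le\beta t$, which also holds when $N(t)=1$. Dividing by
$t$ and taking the supremum gives $D\Lambda\le\beta$.

\smallskip
\textit{Supercritical direction.}
For $k\ge2$ we have $k\le N(g_k)\le e^{\Lambda g_k}$, and hence
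$p_k\le e^{-\beta g_k}\le k^{-s}$. Using $\log x\le x-1$ and then
$p_1\le1$,
\begin{equation}\label{eq:super}
 H\ =\ 2\sum_{k=1}^n p_k\log\frac1{\sqrt{p_k}}
 \ \le\ 2\Bigl(\sum_{k=1}^n\sqrt{p_k}-1\Bigr)
 \ \le\ 2\sum_{k=2}^n k^{-s/2}.
\end{equation}
If $s\ge4$, the last sum is at most
$2^{2-s/2}\sum_{k\ge2}k^{-2}\le2^{2-s/2}$.
\end{proof}

The rank-collapse statement \citep[Corollary~4.7]{hayase2026} can also be
read off \eqref{eq:basic}. In their terminology, $\Delta_n$ below is a
contact gap.

\begin{corollary}[Hayase--Karakida]
If there are $\Delta_n>0$ with
$\log N_n(\Delta_n)=\Lambda_n\Delta_n\to\infty$, then $(\Lambda_n)$ is an
RE scale.
\end{corollary}

\begin{proof}
Suppose $s_n:=\beta_n/\Lambda_n\to0$, and put
$k_n:=N_n(\Delta_n)\to\infty$. Every difference of two weights is at most
$p_{n,1}(\beta_n)\le e^{\beta_n\Delta_n}/k_n=k_n^{s_n-1}\to0$.
Theorem~\ref{thm:main} supplies the remaining implications.
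\end{proof}

\section{Discussion and Conclusion}

The proof explains why one scale governs two rather different
observables. Both are controlled by the decay exponent
$s=\beta/\Lambda_n$ of the sorted weights. Since \eqref{eq:sub} holds at
every gap, there is no need to locate an extremal one. Since
\eqref{eq:super} bounds the entropy term by term, there is no need to
vary $\beta$. The simpler argument also gives a better rate: as
$s\to\infty$, the estimates in the original proof yield $H_n=O(1/s)$,
whereas Theorem~\ref{thm:main} yields exponential decay.

\paragraph{Limitations and open problem.}
The bounds in Theorem~\ref{thm:main} were chosen for brevity.
Appendix~\ref{app:rates} tunes the same two inequalities to obtain the
optimal order $s2^{-s}$ for the entropy, but we have not determined the
exact supremum of $H_n$ over all rows with a given $s>1$. Like the
original theorem, ours concerns a given row of scores and does not
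predict $\Lambda_n$ for a trained model.

\begin{thebibliography}{99}

\bibitem[Bruno et~al.(2026)]{bruno2026}
G.~Bruno, S.~Chen, Z.~Lin, Y.~Polyanskiy, and P.~Rigollet.
Scaling limits of long-context transformers.
arXiv:2605.08505, 2026.

\bibitem[Chen et~al.(2025)]{chen2025}
S.~Chen, Z.~Lin, Y.~Polyanskiy, and P.~Rigollet.
Critical attention scaling in long-context transformers.
arXiv:2510.05554, 2025. Also in \emph{ICLR}, 2026.

\bibitem[Giorlandino and Goldt(2025)]{giorlandino2025}
A.~Giorlandino and S.~Goldt.
Two failure modes of deep transformers and how to avoid them: a unified
theory of signal propagation at initialisation.
arXiv:2505.24333, 2025.

\bibitem[Hayase and Karakida(2026)]{hayase2026}
T.~Hayase and R.~Karakida.
A unified framework for critical scaling of inverse temperature in
self-attention.
arXiv:2605.12697, 2026.

\bibitem[Nakanishi(2025)]{nakanishi2025}
K.~M. Nakanishi.
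Scalable-softmax is superior for attention.
arXiv:2501.19399, 2025.

\bibitem[Narashiman et~al.(2026)]{narashiman2026}
S.~S. Narashiman, A.~R. Venkatramanan, and N.~Seshadri.
The geometry of language model logits: generic structure and learned
departures.
arXiv:2610.18520, 2026.

\bibitem[Peng et~al.(2023)]{peng2023}
B.~Peng, J.~Quesnelle, H.~Fan, and E.~Shippole.
YaRN: efficient context window extension of large language models.
arXiv:2309.00071, 2023.

\bibitem[Tsallis(1988)]{tsallis1988}
C.~Tsallis.
Possible generalization of Boltzmann--Gibbs statistics.
\emph{Journal of Statistical Physics}, 52:479--487, 1988.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez,
{\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem[Wyner(1972)]{wyner1972}
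A.~D. Wyner.
An upper bound on the entropy series.
\emph{Information and Control}, 20:176--181, 1972.

\end{thebibliography}

\appendix
\section{Auxiliary results}

\subsection{Sharper rates and the equicorrelated configuration}
\label{app:rates}

The original proof passes through two finite-$n$ estimates that are not
part of the theorem's statement. They amount to $D_n\le(2/e)s$ for
$s\le1/2$, and $H_n\le\log\frac{s}{s-1}+\frac{2s-1}{(s-1)^2}$ for $s>1$.
Our method improves the first. It recovers the second within a factor of
$4$ on the whole range $s>1$, and improves it for large $s$.

\begin{proposition}\label{prop:rates}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] $D_n(\beta)\le s/2$ if $s\le1/2$;
\item[(ii)] $H_n(\beta)\le4s/(s-1)^2$ if $s>1$;
\item[(iii)] $H_n(\beta)\le8s\,2^{-s}$ if $s\ge3$.
\end{enumerate}
\end{proposition}

\begin{proof}
From $N(g_k)\ge k$ and $g_{N(t)}\le t$ we get
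$\Lambda=\max_{2\le k\le n}(\log k)/g_k$. Equivalently,
$p_1/p_k\ge k^s$ for all $k$, with equality for some $k\ge2$; this is the
description of $s$ given in the introduction. For that $k$, the middle of
\eqref{eq:sub} gives $k^s\ge1+kD$. If $s\le1/2$, Bernoulli's inequality
with $x=\sqrt k$ and $a=2s$ yields
\[
 D\le\frac{k^s-1}{k}\le 2s\,\frac{\sqrt k-1}{k}\le\frac s2,
\]
where the last step is $(\sqrt k-2)^2\ge0$. This proves (i).

Running \eqref{eq:super} with any $\theta\in(0,1)$ in place of $1/2$
gives
\[
 (1-\theta)H=\sum_{k=1}^n p_k\log p_k^{\theta-1}
 \le\sum_{k=1}^n p_k^{\theta}-1\le\sum_{k=2}^n k^{-\theta s}.
\]
For (ii), take $\theta=(s+1)/(2s)$ and use
$\sum_{k\ge2}k^{-r}\le1/(r-1)$ with $r=(s+1)/2$. For (iii), take
$\theta=1-1/s$ and use $k^{1-s}\le2^{3-s}k^{-2}$ for $k\ge2$.
\end{proof}

\begin{example}[Equicorrelated row]
Let $g_2=\dots=g_n=\delta>0$, as in the simplex model studied by
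\citet{chen2025}. Then $\Lambda=(\log n)/\delta$ and
\[
 p_2=\dots=p_n=\frac1{n^s+n-1},\qquad D=\frac{n^s-1}{n^s+n-1}.
\]
For each fixed $s>1$ we have $D\to1$ as $n\to\infty$, so no bound
$D\le cs$ with $c<1$ holds for all rows and all $s$. At $s=1$ we have
$H\ge\frac{n-1}{2n-1}\log(2n-1)\to\infty$, so an entropy bound independent
of $n$ requires $s>1$. For $n=2$ we have
$H\ge p_2\log(1/p_2)\ge(s\log2)/(2^s+1)$, so the order $s2^{-s}$ in
Proposition~\ref{prop:rates}(iii) is optimal.
\end{example}

\subsection{Uniqueness of the critical scale}

\citet{hayase2026} remark, as part of their definition, that a TE scale
is unique up to bounded factors. For completeness we check this. Suppose
that $(X_n)$ and $(Y_n)$ are TE scales and $X_n/Y_n\to\infty$ along a
subsequence. On that subsequence put $\beta_n:=\sqrt{X_nY_n}$. Extending
$(\beta_n)$ to the remaining indices once by $X_n/n$ and once by $nY_n$,
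we find from Definition~\ref{def:scale} that both $D_n(\beta_n)$ and
$H_n(\beta_n)$ tend to $0$ along the subsequence. This is impossible,
because $H\ge-\log p_1$ gives $D\ge2p_1-1\ge2e^{-H}-1$.

\end{document}
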